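\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[skip=5pt plus1pt, indent=0pt]{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\depth}{depth}

\title{Spectral Partitioning of Species Trees with a Number of Genes\\ Independent of the Number of Species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer methods for species tree reconstruction start by splitting the species in two. The \texttt{SDSR} method of Reshef et al.\ does so with a Fiedler vector computed from many genes. Under the multispecies coalescent, its guarantee for finding the root split assumes exact gene similarities, and asks for a number of genes that can be polynomial in the number of species $m$. We show that the number of genes need not grow with $m$ at all. If internal branches have coalescent length at least $f\le 1$, then
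\[
O\Big(f^{-2}\big(\min\{\log m,\,1/f\}+\log(1/\epsilon)\big)\Big)
\]
genes give the root split with probability $1-\epsilon$, whatever the imbalance, height and mutation rate of the tree. We prove a matching lower bound for this partitioning rule, for every imbalance and every fixed mutation rate. Thus its worst-case requirement saturates at order $f^{-3}$. We also remove the assumption of exact similarities. The same number of genes suffices when similarities are estimated from alignments as short as eight DNA sites, provided the total number of sites exceeds a bound that is logarithmic in $m$.
\end{abstract}

\section{Introduction}

Species trees are now inferred from many genes and for thousands of species. Because of incomplete lineage sorting, each gene has its own tree, which is commonly modeled by the multispecies coalescent (MSC). A basic question about any reconstruction method is how many genes it needs to overcome this variation.

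The answer is usually given in terms of the number of species $m$ and the length $f$ of the shortest internal branch. With exact gene trees, \texttt{ASTRAL} needs $O(f^{-2}\log m)$ genes \cite{shekhar}, and \texttt{GLASS} attains the optimal dependence $1/f$ by using minimal coalescence times \cite{glass}. For alignments of $n$ sites and trees of bounded height, \texttt{METAL} needs $O(f^{-2}\log m)$ genes \cite{metal}. Quantile methods need about $\max\{1/f,\,1/(f^2\sqrt n)\}$ genes for fixed $m$ \cite{mr,dmnr}. For the related problem of covering all bipartitions by gene trees, see \cite{mcnulty}. These results concern the whole tree, and their bounds either grow with $m$ or treat it as a constant.

Top-down spectral methods compute only the first few splits, and pass the resulting subsets to another algorithm. Guarantees for such splits were obtained for hierarchical models with independent noise and controlled imbalance \cite{bala,lei}, and for a single gene \cite{stdr}. Reshef et al.\ \cite{sdsr} brought this approach to species trees with \texttt{SDSR}. By their main result \cite[Theorem 4]{sdsr}, the Fiedler vector of the average of $K$ exact similarity matrices gives the root split with probability $1-\epsilon$ once
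\begin{equation}\label{eq:old}
K\ \ge\ C\,\frac{\eta^3\,\max\{1,\,m^{2+2\log_2\xi}\}}{(1-s_r^2)^2\,S_{\min}^2}\,\log\frac m\epsilon .
\end{equation}
Here $\eta$ is the ratio of the larger side of the split to the smaller, $\xi<1$ bounds the similarity of adjacent nodes, and $s_r,S_{\min}$ are recalled in Section \ref{sec:setting}. One short branch makes $\xi$ close to $1$, so \eqref{eq:old} is nearly quadratic in $m$ for balanced splits and nearly of order $m^5$ for the most unbalanced ones. The effect of estimating the similarities is left open in \cite{sdsr}.

For the same partitioning rule, we prove the following.
\begin{itemize}[leftmargin=*]
\item A number of genes of order $p^{-2}(\rho+\log(1/\epsilon))$ suffices (Theorem \ref{thm:main}(a)). Here $p$ is the probability of coalescence in the shorter internal branch at the root, and $\rho$ is the rate at which the tree branches per coalescent unit. Up to a constant, this is never more than \eqref{eq:old} with its numerator replaced by $1$, and it is bounded independently of $m$. We know of no earlier guarantee for the root split, for any method, that is uniform in $m$.
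\item The same number of genes suffices with the usual log-determinant estimate of the similarity, under a condition on the total number of sites (Theorem \ref{thm:main}(b)). The gene length may stay fixed, although the estimate is biased.
\item The bound is sharp for every imbalance (Theorem \ref{thm:sharp}). The worst-case requirement grows like $f^{-2}\log m$ until $\log m$ is of order $1/f$, and then stops growing.
\item With exact similarities, replacing the average over genes by a maximum lowers $p^{-2}$ to the optimal $p^{-1}$, again uniformly in $m$ (Proposition \ref{prop:max}).
\end{itemize}

Section \ref{sec:setting} fixes the model. Section \ref{sec:results} contains the guarantees, and Section \ref{sec:discussion} discusses their scope. The longer proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

We use the model of \cite{sdsr}. Logarithms are natural unless a base is shown.

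\paragraph{Species tree and gene trees.}
The species tree $\T$ is rooted and binary, with leaves $[m]$, $m\ge3$. Each node $h$ has a time $\tau_h$, which is zero at the leaves and increases toward the root $r$. The leaves below the two children of $r$ form the \emph{root split} $C_L,C_R$. We write $h_{ij}$ for the most recent common ancestor (MRCA) of $i$ and $j$.

The gene trees $\T^1,\dots,\T^K$ are independent. In each, one lineage starts from every leaf and moves toward the root. Each pair of lineages in a branch $e$ merges at rate $\lambda(e)$, and above the root at rate $\lambda_0$. The lineages of $i$ and $j$ merge at time $\tau^g_{ij}$, with $\tau^g_{ii}=0$. The process is Markov, and the lineages of any subset of species obey the same rules on their own.

The \emph{coalescent length} of $e$ is its duration times $\lambda(e)$. The \emph{depth} of a node is the coalescent length of its path to $r$. Let
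\[
E^g_{ij}=\lambda_0\max\{\tau^g_{ij}-\tau_r,\,0\}.
\]
For $i\ne j$,
\begin{equation}\label{eq:pair}
\Pr(E^g_{ij}>x)=e^{-\depth(h_{ij})}\,e^{-x},\qquad x\ge0 .
\end{equation}

\paragraph{Similarity measure.}
Each gene has $n$ sites over an alphabet of size $d\ge2$. Given the gene trees, all sites evolve independently under a stationary reversible (GTR) chain with rate matrix $Q\neq0$ and positive stationary distribution $\pi$. Put $\kappa=-4\tr Q$ and $\theta=\kappa/\lambda_0$. The exact similarity is the product of the determinants of the two transition matrices between $i$ and $j$, which equals
\[
S^g_{ij}=e^{-\kappa\tau^g_{ij}} .
\]
Let $X,Y\in\{0,1\}^{n\times d}$ be the site-by-symbol indicator matrices of the sequences of $i$ and $j$ in gene $g$. Using empirical transition matrices gives the estimate
\begin{equation}\label{eq:plugin}
\hat S^g_{ij}=\frac{\det(X^TY)^2}{\det(X^TX)\det(Y^TY)}\in[0,1],
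\end{equation}
which we set to $0$ if the denominator vanishes. The averages over genes are $\bar S=\frac1K\sum_gS^g$ and $\hat S=\frac1K\sum_g\hat S^g$.

\paragraph{Graph Laplacian and Fiedler vector.}
For a symmetric nonnegative $W$, let $L=\operatorname{diag}(W\one)-W$. A Fiedler vector is an eigenvector for the smallest eigenvalue of $L$ on $\one^\perp$. We say that $W$ \emph{recovers} a partition $A,B$ if this eigenvalue is simple on $\one^\perp$ and its eigenvector is positive on one part and negative on the other.

\paragraph{Tree parameters.}
Pairs on opposite sides of the root have the smallest expected similarity, $S_{\min}=e^{-\kappa\tau_r}/(1+\theta)$. The parameter $s_r$ in \eqref{eq:old} is such that the smallest expected similarity of a pair on the same side is $S_{\min}/s_r^2$.

Our bounds use two other quantities. Let $f_r$ be the smallest depth of an internal node other than $r$, and set $p=1-e^{-f_r}$. The second quantity counts the branches near the root.

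\begin{definition}[Growth rate]
For an integer $k\ge1$, two distinct species belong to the same \emph{$k$-class} if their MRCA has depth at least $k$. This partitions $[m]$ into $N_k$ classes. The growth rate of $\T$ is $\rho=\sup_{k\ge1}k^{-1}\log N_k$.
\end{definition}

Since $2\le N_k\le m$, we have $\log2\le\rho\le\log m$. If all internal branches have coalescent length at least $f$, where $f\le 1$, then $N_k\le2^{\lceil k/f\rceil}$. In that case
\begin{equation}\label{eq:f}
p\ge f/2,\qquad \rho\le\min\{\log m,\,2/f\}.
\end{equation}

\section{Theoretical guarantees under the multispecies coalescent}\label{sec:results}

The analysis has three parts.
\begin{itemize}[leftmargin=*]
\item[I] Section \ref{sec:sep} reduces correct partitioning to an ordering of the matrix entries.
\item[II] Section \ref{sec:noise} controls the two sources of noise, gene trees and sites. Section \ref{sec:main} combines these bounds.
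\item[III] Section \ref{sec:sharp} shows that the resulting number of genes cannot be improved.
\end{itemize}

\subsection{A separation condition and spectral partitioning}\label{sec:sep}

A matrix $W$ \emph{separates} a partition into nonempty sets $A,B$ if, for some number $w$, its off-diagonal entries are larger than $w$ within each part and smaller than $w$ between the parts. This is a form of the strict separation property of \cite{bbv}. The next fact is elementary, and we claim no novelty for it. A related use of the Perron--Frobenius theorem appears in \cite{abh}.

\begin{lemma}\label{lem:sep}
If $W$ separates $A,B$, then $W$ recovers $A,B$.
\end{lemma}
\begin{proof}
Let $M=cI-L-w\one\one^T$, and let $\Sigma$ be diagonal with entries $1$ on $A$ and $-1$ on $B$. For large $c$, all entries of $\Sigma M\Sigma$ are positive. By the Perron--Frobenius theorem, the top eigenvalue of $M$ is simple, with an eigenvector $v$ that is positive on $A$ and negative on $B$. The vector $\one$ is also an eigenvector of the symmetric matrix $M$ and is not a multiple of $v$. Hence $v\perp\one$. On $\one^\perp$ we have $M=cI-L$, which proves the claim.
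\end{proof}

\subsection{Noise from gene trees and from sites}\label{sec:noise}

A union bound over the entries of $\bar S$ would cost a factor $\log m$. However, the lineages of a $k$-class have usually merged before they reach the root, however many they are. The entries are therefore strongly dependent. The following lemma, proved in Appendix \ref{app:uniform}, turns this into a bound that does not involve $m$.

\begin{lemma}\label{lem:uniform}
There is a universal constant $C$ with the following property. Let $\phi$ be a measurable function on $[0,\infty)$ with $0\le\phi(x)\le1+x$, and let $t,\epsilon\in(0,1)$. If $K\ge Ct^{-2}(\rho+\log(1/\epsilon))$, then with probability at least $1-\epsilon$,
\[
\max_{i,j\in[m]}\Big|\frac1K\sum_{g=1}^K\phi(E^g_{ij})-\E\,\phi(E^1_{ij})\Big|\le t .
\]
\end{lemma}

The bias of \eqref{eq:plugin} does not shrink as genes are added. Errors of this kind make standard summary methods inconsistent at fixed gene length \cite{rnw}. The next lemma, proved in Appendix \ref{app:sites}, shows that here the bias preserves the order of the similarities.

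\begin{lemma}\label{lem:sites}
Let $n\ge2d$ and $c_\pi=\prod_a\pi_a^2$. There is a function $\psi$ with $\E[\hat S^g_{ij}\mid\T^g]=\psi(\tau^g_{ij})$ for all $i\ne j$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\psi$ is convex, and $\psi(\tau)-c_\pi e^{-\kappa\tau}$ is nonincreasing.
\item For some $c'_\pi>0$ depending only on $\pi$, and all $i\ne j$ and $y>0$,
\[
\Pr\Big(\Big|\hat S_{ij}-\frac1K\sum_{g}\psi(\tau^g_{ij})\Big|\ge y\Big)\le2\exp(-c'_\pi Kny^2).
\]
\end{enumerate}
\end{lemma}

\subsection{Guarantee for a finite number of genes and sites}\label{sec:main}

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and a constant $C_\pi$ depending only on $\pi$ such that the following holds for every species tree and every $\epsilon\in(0,1)$. Suppose that
\begin{equation}\label{eq:genes}
K\ \ge\ \frac{C}{p^2}\Big(\rho+\log\frac1\epsilon\Big).
\end{equation}
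\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-\epsilon$, the matrix $\bar S$ recovers $C_L,C_R$.
\item The same holds for the estimated matrix $\hat S$ if, in addition, $n\ge2d$ and
\begin{equation}\label{eq:sites}
Kn\ \ge\ \frac{C_\pi}{(p\,\theta\,S_{\min})^2}\log\frac m\epsilon .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) let $\psi(\tau)=e^{-\kappa\tau}$, and for (b) take $\psi$ from Lemma \ref{lem:sites}. In both cases $\psi$ is convex and strictly decreasing. Define
\[
\phi(x)=\psi(\tau_r)-\psi(\tau_r+x/\lambda_0),\qquad D=\int_0^\infty\phi(x)e^{-x}\,dx>0 .
\]
The function $\phi$ is concave and increasing with $\phi(0)=0$, so
\[
\phi(1)\min\{x,1\}\le\phi(x)\le\phi(1)\max\{x,1\}.
\]
The left inequality gives $D\ge(1-e^{-1})\phi(1)$. The right one then gives $\phi(x)\le2D(1+x)$.

Apply Lemma \ref{lem:uniform} to $\phi/(2D)$, with $t=p/8$ and failure probability $\epsilon/2$. Since $\rho\ge\log2$, condition \eqref{eq:genes} allows this. With probability at least $1-\epsilon/2$, every average $\frac1K\sum_g\phi(E^g_{ij})$ is within $pD/4$ of its mean. By \eqref{eq:pair}, this mean equals $D$ for pairs on opposite sides of the root, and is at most $(1-p)D$ for pairs on the same side.

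For every pair we have $\psi(\tau^g_{ij})\ge\psi(\tau_r)-\phi(E^g_{ij})$, with equality for pairs on opposite sides. With $w=\psi(\tau_r)-D+pD/2$, we obtain
\begin{equation}\label{eq:margin}
\frac1K\sum_g\psi(\tau^g_{ij})\ 
\begin{cases}
\ \ge w+pD/4 & \text{for $i,j$ on the same side},\\
\ \le w-pD/4 & \text{for $i,j$ on opposite sides}.
\end{cases}
\end{equation}
In case (a) the left side is $\bar S_{ij}$, and Lemma \ref{lem:sep} finishes the proof.

In case (b), Lemma \ref{lem:sites}(i) gives $\phi(x)\ge c_\pi e^{-\kappa\tau_r}(1-e^{-\theta x})$, and hence $D\ge c_\pi\theta S_{\min}$. Use Lemma \ref{lem:sites}(ii) with $y=pD/4$ and a union bound over pairs. By \eqref{eq:sites}, with probability at least $1-\epsilon/2$ every $\hat S_{ij}$ differs from the left side of \eqref{eq:margin} by less than $pD/4$. Then $\hat S$ separates $C_L,C_R$, and Lemma \ref{lem:sep} applies again.
\end{proof}

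\begin{remark}[Comparison with \eqref{eq:old}]
A pair whose MRCA has depth $f_r$ has expected similarity at most $p+S_{\min}$ and at least $S_{\min}/s_r^2$. Thus $p\ge(1-s_r^2)S_{\min}$, and for every tree
\[
\frac1{p^2}\Big(\rho+\log\frac1\epsilon\Big)\ \le\ \frac{1}{(1-s_r^2)^2S_{\min}^2}\log\frac m\epsilon .
\]
So Theorem \ref{thm:main}(a) implies \cite[Theorem 4]{sdsr} with $\eta^3$ and the power of $m$ deleted. Condition \eqref{eq:genes} also avoids the factor $S_{\min}^{-2}$, which is exponential in the height of the tree. By \eqref{eq:f}, it holds for all $m$ at once with $K=O(f^{-3}+f^{-2}\log(1/\epsilon))$.
\end{remark}

The theorem extends to the recursion. Fix a size threshold of at least $2$, and keep splitting every set above the threshold by the Fiedler vector of its own submatrix. Outgroups added for merging are not included in these submatrices.

\begin{proposition}\label{prop:rec}
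Suppose that all coalescence rates equal $\lambda_0$ and that all internal branches have coalescent length at least $f$, where $f\le1$. Let $M\ge1$ be the number of nodes whose set of descendant leaves is above the threshold. If
\[
K\ge Cf^{-2}\big(\min\{\log m,1/f\}+\log(M/\epsilon)\big)
\]
for a suitable universal $C$, then with probability at least $1-\epsilon$ the recursion on $\bar S$ returns exactly the splits at these $M$ nodes. The same holds for $\hat S$ if also $n\ge2d$ and $Kn\ge C_\pi(f\theta S_{\min})^{-2}\log(m/\epsilon)$, for a suitable $C_\pi$.
\end{proposition}
\begin{proof}
The species below a node follow the MSC of the corresponding subtree. That subtree satisfies \eqref{eq:f}, and its smallest expected similarity is at least $S_{\min}$. Apply Theorem \ref{thm:main} to each of the $M\le m$ subtrees with failure probability $\epsilon/M$.
\end{proof}

\subsection{A matching lower bound}\label{sec:sharp}

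Fix $\theta$. Consider all species trees with $m$ leaves, $|C_L|=a$, all coalescence rates equal to $\lambda_0=\kappa/\theta$, and all internal branches of coalescent length at least $f$. Let $K^*$ be the smallest integer such that, for every such tree and every $K\ge K^*$, the matrix $\bar S$ recovers $C_L,C_R$ with probability at least $1-\epsilon$. This is the best threshold that a guarantee for this class can have.

\begin{theorem}\label{thm:sharp}
There are universal constants $c,C>0$ with the following property. For every $\theta>0$ there are $f_0,m_0>0$ such that, for all $f\le f_0$, $m\ge m_0$, $1\le a\le m/2$ and $0<\epsilon\le1/2$,
\[
\frac{c}{1+\theta}\cdot\frac{\min\{\log m,1/f\}+\log(1/\epsilon)}{f^2}
\ \le\ K^*\ \le\
C\cdot\frac{\min\{\log m,1/f\}+\log(1/\epsilon)}{f^2}.
\]
\end{theorem}

The upper bound follows from Theorem \ref{thm:main} and \eqref{eq:f}. The lower bound is proved in Appendix \ref{app:lower}. The idea is that within one coalescent unit of the root a tree can branch into $2^{\Omega(1/f)}$ weakly correlated lineages. With too few genes, one of them has such a low degree in the similarity graph that no vector with the correct signs can be a Fiedler vector.

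No method can succeed with fewer than order $1/f$ genes; see \cite{glass} and \cite[Section 4]{metal}. The additional factor $1/f$ in the denominator of Theorem \ref{thm:sharp} comes from averaging. It disappears if the Fiedler vector is computed from the statistic used by \texttt{GLASS}.

\begin{proposition}\label{prop:max}
Let $W_{ij}=\max_gS^g_{ij}$. For every species tree, if $K\ge20\,p^{-1}(\rho+\log(1/\epsilon))$, then $W$ recovers $C_L,C_R$ with probability at least $1-\epsilon$.
\end{proposition}

The proof is in Appendix \ref{app:uniform}.

\section{Discussion}\label{sec:discussion}

The number of genes needed for the spectral root split is governed by the top of the species tree, through the length of the root branches and the rate of branching per coalescent unit. For given values of these two quantities, the number of species enters our guarantee only through the number of sites, and only logarithmically.

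Several limitations should be noted. As in \cite{sdsr}, the analysis assumes a molecular clock and uses the signs of the Fiedler vector of the unnormalized Laplacian. It does not cover the normalized Laplacians and constrained $k$-means used in the \texttt{SDSR} software. Theorem \ref{thm:sharp} concerns the root split, and with fewer genes the output may still be another split of the tree. Its two bounds differ by a factor of order $1+\theta$, so they match up to a universal constant when $\theta\le1$. Finally, we do not know whether the site condition \eqref{eq:sites} is optimal.

\appendix

\section{Proofs of Lemma \ref{lem:uniform} and Proposition \ref{prop:max}}\label{app:uniform}

Both proofs use a classical estimate \cite{kingman}.

\begin{lemma}\label{lem:kingman}
If finitely many lineages share a population for $s$ coalescent units, the probability that more than one of them remains is at most $3e^{-s}$.
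\end{lemma}
\begin{proof}
The number $Z_s$ of lineages drops from $k$ to $k-1$ at rate $\binom k2$. The function $\chi(k)=\frac{k-1}{k+1}$ satisfies $\binom k2(\chi(k-1)-\chi(k))=-\chi(k)$. Hence $\E\chi(Z_s)=e^{-s}\chi(Z_0)\le e^{-s}$. The claim follows because $\chi(1)=0$ and $\chi(k)\ge1/3$ for $k\ge2$.
\end{proof}

We also use Bernstein's inequality \cite[Theorem 2.10]{blm}. If $\E|U|^q\le\frac{q!}{2}vb^{q-2}$ for all integers $q\ge2$, then the mean $\bar U$ of $K$ independent copies satisfies
\[
\Pr\big(|\bar U-\E U|>\sqrt{2vz/K}+bz/K\big)\le2e^{-z},\qquad z>0 .
\]

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
We use chaining with brackets, in the manner of \cite{ossiander}, along the nested partitions into $k$-classes. We drop the index $g$, write $Y_{ij}=\phi(E_{ij})$, and denote averages over genes by a bar.

\emph{Step 1: small variables.} Let $\mathcal F$ be the history of the gene tree up to time $\tau_r$, and let $H=1+\max_{i,j}E_{ij}$. Then $0\le Y_{ij}\le H$. By Lemma \ref{lem:kingman}, $\Pr(H>1+s\mid\mathcal F)\le3e^{-s}$. So for a universal $C_0\ge1$,
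\[
\E[H^q\mid\mathcal F]\le q!\,C_0^q\qquad\text{for all integers }q\ge1 .
\]
Call a function $U$ of the gene tree \emph{$k$-small} if $|U|\le H\,1_B$ for some $B\in\mathcal F$ with $\Pr(B)\le6e^{-k}$. Such a variable has $\E|U|^q\le6e^{-k}q!\,C_0^q$. Bernstein's inequality gives, for a universal $C_1$,
\begin{equation}\label{eq:small}
\Pr\Big(|\bar U-\E U|>C_1\big(\sqrt{e^{-k}z/K}+z/K\big)\Big)\le2e^{-z}.
\end{equation}

\emph{Step 2: the chain.} Fix a representative in each $k$-class, and let $i_k$ represent the class of $i$. Let $B^k_{ij}\in\mathcal F$ be the event that the $k$-class of $i$, or that of $j$, has more than one ancestral lineage at time $\tau_r$. A $k$-class with at least two members has its MRCA at depth at least $k$. Lemma \ref{lem:kingman} thus gives $\Pr(B^k_{ij})\le6e^{-k}$. Outside $B^k_{ij}$, the value $Y_{i'j'}$ is the same for all $i'$ in the $k$-class of $i$ and all $j'$ in that of $j$.

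Let $k_*=\lceil\log(24C_0/t)\rceil$ and define
\[
U^0_{ij}=Y_{i_1j_1},\qquad
U^k_{ij}=Y_{i_{k+1}j_{k+1}}-Y_{i_kj_k}\quad(1\le k<k_*),\qquad
U^{k_*}_{ij}=H\,1_{B^{k_*}_{ij}} .
\]
Each $U^k_{ij}$ is $k$-small. Moreover,
\[
\Big|Y_{ij}-\sum_{k<k_*}U^k_{ij}\Big|\le U^{k_*}_{ij},\qquad \E U^{k_*}_{ij}\le6C_0e^{-k_*}\le \frac t4 .
\]
It follows that
\begin{equation}\label{eq:chain}
|\bar Y_{ij}-\E Y_{ij}|\le\sum_{k=0}^{k_*}|\bar U^k_{ij}-\E U^k_{ij}|+\frac t2 .
\end{equation}

\emph{Step 3: the union bound.} The variable $U^k_{ij}$ depends on $i,j$ only through their $(k+1)$-classes. So level $k$ contains at most $N_{k+1}^2\le e^{2(k+1)\rho}$ distinct variables. Put $\Lambda=\rho+\log(1/\epsilon)$, and apply \eqref{eq:small} to each of them with $z=4(k+1)\Lambda$. Since $\rho\ge\log2$, the total failure probability is at most
\[
\sum_{k\ge0}2e^{2(k+1)\rho-4(k+1)\Lambda}\le2\epsilon\sum_{k\ge0}4^{-(k+1)}<\epsilon .
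\]
The series $\sum_k\sqrt{(k+1)e^{-k}}$ converges. Hence, outside the failure event, the sum in \eqref{eq:chain} is at most $C_2(\sqrt{\Lambda/K}+k_*^2\Lambda/K)$ for all $i,j$, with $C_2$ universal. The quantity $tk_*^2$ is bounded for $t\in(0,1)$. So the sum is at most $t/2$ when $K\ge C\Lambda/t^2$ with $C$ large enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
Let $s=\min\{f_r,1\}$. Take two $4$-classes on the same side of the root, possibly equal, whose union has at least two species. The root branch on that side is internal, so it contains a point of depth $s$.

By Lemma \ref{lem:kingman}, with probability at least $1-6e^{-3}>0.7$ each class has a single lineage at that point. If the two lineages are distinct, they then merge before $\tau_r$ with probability $1-e^{-s}\ge0.6p$. Thus, in each gene, the union coalesces before $\tau_r$ with probability at least $0.4p$.

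There are at most $N_4^2\le e^{8\rho}$ pairs of classes. With probability at least $1-e^{8\rho-0.4pK}\ge1-\epsilon$, each of them coalesces before $\tau_r$ in some gene. Then $W_{ij}>e^{-\kappa\tau_r}$ within each side. Between the sides, $W_{ij}<e^{-\kappa\tau_r}$ almost surely. Lemma \ref{lem:sep} applies.
\end{proof}

\section{Proof of Lemma \ref{lem:sites}}\label{app:sites}

The estimate \eqref{eq:plugin} is the positive semidefinite kernel between subspaces studied in \cite{ws}. We combine this fact with reversibility. Reversibility and positive definiteness were used in \cite{alr} for a different statistic, the log-determinant of pattern frequencies pooled over genes.

\begin{proof}[Proof of (i)]
For a sequence $X$, let $n_a(X)$ count the symbol $a$. For a set $I$ of $d$ sites, let $X_I$ be the corresponding $d\times d$ submatrix. Define two vectors indexed by ordered pairs $(I,J)$ of such sets,
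\[
\Phi_{IJ}(X)=\frac{\det X_I\,\det X_J}{\prod_an_a(X)},\qquad
G_{IJ}(X)=\det X_I\,\det X_J\cdot1_{\{I\cap J=\emptyset\}},
\]
with $\Phi(X)=0$ if a symbol is missing. By the Cauchy--Binet formula, \eqref{eq:plugin} equals $\Phi(X)\cdot\Phi(Y)$.

Let $P_s$ be the semigroup of $n$ independent sites. It acts on vector-valued functions with the inner product $\langle F,F'\rangle=\E[F(X)\cdot F'(X)]$, where $X\sim\pi^{\otimes n}$. By reversibility, its generator is self-adjoint with nonpositive eigenvalues. Also by reversibility, given the gene tree, $(X,Y)$ is distributed as the stationary chain at times $0$ and $2\tau^g_{ij}$. Therefore
\[
\psi(\tau)=\langle\Phi,P_{2\tau}\Phi\rangle .
\]

If the chain starts at $X$, its rows at time $s$ are independent, and its mean is $Xe^{sQ}$. The determinant is multilinear in the rows, so $P_s$ multiplies the function $\det X_I$ by $\det e^{sQ}=e^{s\tr Q}$. Disjoint sets of sites evolve independently. Hence
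\[
P_{2\tau}G=e^{4\tau\tr Q}\,G=e^{-\kappa\tau}G .
\]
Since $n\ge2d$, we have $G\ne0$. Expanding $\Phi$ in an orthogonal eigenbasis that contains $G$ gives
\[
\psi(\tau)=\frac{\langle\Phi,G\rangle^2}{\langle G,G\rangle}\,e^{-\kappa\tau}+\sum_kb_ke^{-\gamma_k\tau},\qquad b_k,\gamma_k\ge0 .
\]
It remains to show that the first coefficient is at least $c_\pi$.

The number $(\det X_I)^2$ is $1$ if $I$ carries each symbol once, and $0$ otherwise. Thus $|G(X)|^2=\prod_an_a(n_a-1)$, and
\[
\langle G,G\rangle=n(n-1)\cdots(n-2d+1)\,c_\pi\ \ge\ \frac{(2d)!}{(2d)^{2d}}\,n^{2d}\,c_\pi .
\]
Whenever $G(X)\ne0$, we have $\Phi(X)\cdot G(X)=|G(X)|^2/\prod_an_a$, and $\prod_an_a\le(n/d)^d$. So $\langle\Phi,G\rangle\ge(d/n)^d\langle G,G\rangle$. The first coefficient is therefore at least
\[
(d/n)^{2d}\langle G,G\rangle\ge(2d)!\,4^{-d}c_\pi\ge c_\pi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Condition on all gene trees. For a $d\times d$ joint distribution $F$, let $\Gamma(F)$ be $\det(F)^2$ divided by the product of its row and column sums, or $0$ if that product vanishes. With $\hat F=X^TY/n$ and $F$ its conditional mean, we have $\hat S^g_{ij}=\Gamma(\hat F)$ and $S^g_{ij}=\Gamma(F)$. Both marginals of $F$ equal $\pi$.

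The function $\Gamma$ is smooth, hence Lipschitz, on the compact convex set of distributions whose marginals are at least $\frac12\min_a\pi_a$. If $\hat F$ lies outside this set, then its entrywise $\ell_1$ distance from $F$ is at least $\frac12\min_a\pi_a$, while $|\hat S^g_{ij}-S^g_{ij}|\le1$. In both cases
\[
|\hat S^g_{ij}-S^g_{ij}|\le L_\pi\sum_{a,b}|\hat F_{ab}-F_{ab}|
\]
for a constant $L_\pi$ depending only on $\pi$.

By Hoeffding's inequality, each $\hat F_{ab}-F_{ab}$ has sub-Gaussian norm $O(n^{-1/2})$. So does $\hat S^g_{ij}-S^g_{ij}$, with a constant depending on $\pi$, and hence so does its centered version $\hat S^g_{ij}-\psi(\tau^g_{ij})$. These centered variables are conditionally independent over $g$. Their average therefore has sub-Gaussian norm $O((Kn)^{-1/2})$; see \cite[Section 2.6]{vershynin}. This is the stated tail bound.
\end{proof}

\section{Proof of the lower bound in Theorem \ref{thm:sharp}}\label{app:lower}

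We state three auxiliary lemmas in \ref{app:aux}, derive the theorem in \ref{app:thm}, and prove the lemmas in \ref{app:auxproofs}.

\subsection{Auxiliary lemmas}\label{app:aux}

The first lemma is a necessary condition for correct signs.

\begin{lemma}\label{lem:nec}
If some Fiedler vector of $W$ is nonnegative on $C_L$ and nonpositive on $C_R$, then for every $l\in[m]$,
\[
\min_{i\in C_L}\sum_{j\in C_R}W_{ij}+\min_{j\in C_R}\sum_{i\in C_L}W_{ij}\ \le\ \frac m{m-1}\sum_{j\ne l}W_{lj}.
\]
\end{lemma}

The second locates the minimum of many dependent averages.

\begin{lemma}\label{lem:gauss}
Fix $M,\sigma>0$, and let $J\to\infty$ with $(\log J)/K\to0$. Let $X$ be a centered random vector in $[-M,M]^J$, and let $\bar X$ be the mean of $K$ independent copies. Put $u_0=\sqrt{2(\log J)/K}$.
\begin{enumerate}[label=(\roman*)]
\item If $\E(X_l-X_{l'})^2\le2\sigma^2$ for all $l\ne l'$, then $\min_l\bar X_l\ge-(\sigma+o_P(1))\,u_0$.
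\item If $\E(X_l-X_{l'})^2\ge2\sigma^2$ for all $l\ne l'$, then $\min_l\bar X_l\le-(\sigma-o_P(1))\,u_0$.
\end{enumerate}
\end{lemma}

The third gives the second moments we need.

\begin{lemma}\label{lem:moments}
Start lineages $1,2,3,4$ in one population of coalescence rate $1$. Let $s_{ij}=e^{-\theta t_{ij}}$, where $t_{ij}$ is the time until $i$ and $j$ merge. Then
\[
V:=\tfrac12\,\E(s_{31}-s_{32})^2\ \ge\ \frac{\theta^2}{3(1+\theta)^3},
\qquad
\E\big[(s_{31}-s_{32})(s_{41}-s_{42})\big]\ge0 .
\]
\end{lemma}

We also use Kolmogorov's lower exponential inequality \cite[Lemma 8.1]{lt}, in the following form. There is a universal $C_3$ such that, if $U$ is centered with $|U|\le M$ and variance $\sigma^2$, then the mean of $K$ independent copies satisfies
\begin{equation}\label{eq:kolm}
\Pr\big(\bar U>y\sigma/\sqrt K\big)\ge e^{-y^2}
\qquad\text{whenever}\quad C_3\le y\le\frac{\sigma\sqrt K}{C_3M}.
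\end{equation}

\subsection{Proof of the theorem}\label{app:thm}

Fix $\theta$ and choose time units so that $\lambda_0=1$. Define
\[
k=\Big\lfloor\min\Big\{\frac{\log_2m}2,\frac1{10f}\Big\}\Big\rfloor,\quad J=2^k,\quad
\Lambda=\max\Big\{\log J,\log\frac1\epsilon\Big\},\quad
K=\Big\lfloor\frac{\Lambda}{1000(1+\theta)f^2}\Big\rfloor .
\]
Consider any sequence of parameters $(f,m,a,\epsilon)$ with $f\to0$ and $m\to\infty$. Eventually
\[
\Lambda\ge\tfrac1{40}\big(\min\{\log m,1/f\}+\log(1/\epsilon)\big).
\]
It therefore suffices to show that, eventually along every such sequence, some tree in the class has failure probability larger than $\epsilon$ with $K$ genes. Constants in the asymptotic notation may depend on $\theta$.

Note that $J\to\infty$ and $\Lambda/K\to0$. Put $\nu=1/(1+\theta)$ and $u=\sqrt{2V\Lambda/K}$. Then $u$ is of order $f$, and Lemma \ref{lem:moments} gives $u\ge25\,\theta f\nu$. Once $\theta f\le1$, this yields
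\begin{equation}\label{eq:signal}
\nu(e^{\theta f}-1)\le2\theta f\nu\le u/12 .
\end{equation}

\paragraph{The tree.}
Let the right child $h_R$ of the root have depth $f$, and let its two subtrees have leaf sets $F$ and $B$. Thus $C_R=F\cup B$. There are two cases.
\begin{itemize}[leftmargin=*]
\item If $\Lambda=\log J$, then $F$ is a complete binary tree with $J$ leaves. Its internal branches and its branch to $h_R$ have length $f$.
\item If $\Lambda>\log J$, then $F$ is a single leaf.
\end{itemize}
Since $J\le\sqrt m$, the set $B$ is nonempty. The subtrees on $C_L$ and $B$ are arbitrary, with internal branches of length $f$. They hang from $r$ and $h_R$ by very long branches. We take $\tau_r$ large enough, and extend the pendant branches to time $0$.

Let $\mathcal G$ be the event that, in every gene, each of $C_L$ and $B$ has coalesced to one lineage before time $\tau_{h_R}$. By Lemma \ref{lem:kingman}, the long branches can be chosen so that $\Pr(\mathcal G^c)\le\epsilon/4$.

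Rescale the similarities as $W^g=e^{\theta\tau_r}S^g$ and $W=e^{\theta\tau_r}\bar S$, which does not change the Fiedler vectors. Fix $o\in C_L$ and $o'\in B$. On $\mathcal G$, each species of $C_L$ has the same similarities as $o$ to the species outside $C_L$, and likewise for $B$ and $o'$. The joint law of the entries indexed by distinct $i,j\in F\cup\{o,o'\}$ does not depend on the long branches. For such pairs $\depth(h_{ij})\le(k+1)f\le1$, so
\begin{equation}\label{eq:means}
0\le W^g_{ij}\le e^\theta,\qquad \E W^g_{ij}=\nu\,e^{\theta\depth(h_{ij})} .
\end{equation}

\paragraph{Case 1: $\Lambda=\log J$.}
Let $\alpha=a/m\le1/2$, and for $l\in F$ set
\[
x=W_{oo'}-\nu,\qquad y_l=W_{ol}-\nu,\qquad z_l=W_{o'l}-\nu .
\]
Let $R$ be the maximum of $|W_{ij}-\nu|$ over distinct $i,j\in F\cup\{o,o'\}$.

Suppose that $\mathcal G$ holds and that $W$ recovers the root split. Subtracting $\nu$ from all entries lowers both sides of the inequality in Lemma \ref{lem:nec} by $m\nu$. After this subtraction, its left side is at least
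\[
(m-a)x+a\min\{x,\min_ly_l\}-2JR .
\]
For $l\in F$, the sum on the right side has $m-1$ terms, each at most $R$ in absolute value. So the factor $m/(m-1)$ adds at most $R$, and the right side is at most $ay_l+(m-a)z_l+2JR$. Dividing by $m$ gives
\begin{equation}\label{eq:nec}
(1-\alpha)x+\alpha\min\{x,\min_ly_l\}\ \le\ \min_l\big(\alpha y_l+(1-\alpha)z_l\big)+\frac{4JR}m .
\end{equation}
We show that \eqref{eq:nec} has probability $o(1)$.

First, $x=O_P(K^{-1/2})=o_P(u)$. By \eqref{eq:means}, Hoeffding's inequality and a union bound, $R=O(kf)+O_P(u)$. Since $J\le\sqrt m$ and $k\le\log_2m$, it follows that $JR/m=o_P(u)$.

Next take distinct $l,l'\in F$. If their lineages merge below the root, then $W^g_{ol}=W^g_{ol'}$. Otherwise $o,l,l'$ enter the root population as three lineages. Hence $\E(W^g_{ol}-W^g_{ol'})^2\le2V$. By Lemma \ref{lem:gauss}(i), $\min_ly_l\ge-(1+o_P(1))u$. So the left side of \eqref{eq:nec} is at least
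\[
-\big(\tfrac12+o_P(1)\big)u .
\]

For the right side, let $X_l=\alpha W^g_{ol}+(1-\alpha)W^g_{o'l}$. Its mean does not depend on $l$, and is at most $\nu+u/12$ by \eqref{eq:signal} and \eqref{eq:means}. The four lineages $o,o',l,l'$ all reach the root separately with probability at least $e^{-(k+3)f}$, which eventually exceeds $0.86$. Restricting to this event and using both parts of Lemma \ref{lem:moments}, we get
\[
\E(X_l-X_{l'})^2\ \ge\ 0.86\cdot2V\big(\alpha^2+(1-\alpha)^2\big)\ \ge\ 0.86\,V\ \ge\ 2\,(0.65)^2\,V .
\]
Apply Lemma \ref{lem:gauss}(ii) to $X-\E X$. The right side of \eqref{eq:nec} is then at most
\[
\big(\tfrac1{12}-0.65+o_P(1)\big)u .
\]
Since $\frac1{12}-0.65<-\frac12$, inequality \eqref{eq:nec} has probability $o(1)$. The failure probability is thus at least $1-o(1)-\epsilon/4$, which eventually exceeds $1/2\ge\epsilon$.

\paragraph{Case 2: $\Lambda=\log(1/\epsilon)>\log J$.}
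Now $F=\{l\}$. The variable $W^g_{oo'}-W^g_{o'l}$ is bounded, and its mean is at least $-u/12$ by \eqref{eq:signal}. As $f\to0$, its variance $\sigma^2$ tends to $2V$, so eventually $\sigma^2\ge V$.

Take $y=\sqrt{\Lambda/2}$ in \eqref{eq:kolm}. This is allowed because $\Lambda\to\infty$ and $\Lambda/K\to0$. Since $y\sigma/\sqrt K\ge u/2$, we obtain
\[
\Pr(W_{oo'}>W_{o'l})\ge e^{-\Lambda/2}=\sqrt\epsilon .
\]

On this event, $W_{oo'}\ne W_{ol}$ almost surely. Indeed, the independent differences $W^g_{oo'}-W^g_{ol}$ have no atoms except at $0$. So almost surely their sum vanishes only if all of them do. In that case $W^g_{o'l}\ge\min\{W^g_{oo'},W^g_{ol}\}=W^g_{oo'}$ for every $g$, which contradicts $W_{oo'}>W_{o'l}$.

On $\mathcal G$, the entries within $C_L$ and within $B$ exceed $e^{\theta f}$, and the entries between the three groups $C_L,B,\{l\}$ do not. If $W_{oo'}>W_{ol}$, then $W$ separates $C_L\cup B$ from $\{l\}$. If $W_{ol}>W_{oo'}$, then $W$ separates $C_L\cup\{l\}$ from $B$. By Lemma \ref{lem:sep}, in both cases the Fiedler vector gives a partition other than the root split. The failure probability is therefore at least $\sqrt\epsilon-\epsilon/4>\epsilon$. This completes the proof of Theorem \ref{thm:sharp}. \qed

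\subsection{Proofs of the auxiliary lemmas}\label{app:auxproofs}

\begin{proof}[Proof of Lemma \ref{lem:nec}]
Let $Lv=\gamma v$, scaled so that $\sum_{C_L}v_i=1$. Since $v\perp\one$, we have $\sum_{C_R}|v_j|=1$. Summing the eigenvalue equation over $C_L$ gives
\[
\gamma=\sum_{i\in C_L}\sum_{j\in C_R}W_{ij}\,(v_i+|v_j|),
\]
which is at least the left side of the claimed inequality. The right side is the Rayleigh quotient of $e_l-\one/m\in\one^\perp$, so it is at least $\gamma$. This last bound is due to Fiedler \cite{fiedler}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Replacing $X$ by $-X$, we study the maximum. Let $Z$ be a centered Gaussian vector with the covariance of $X$. We first compare $\bar X$ with $Z/\sqrt K$ by Lindeberg's method with a smoothed maximum, following \cite{chatterjee,cck}.

Put $b=(K^2\log J)^{1/3}/M$, so that eventually $bM\le K$. Define
\[
\Psi(x)=\frac1b\log\sum_le^{bx_l},\qquad w_l(x)=\frac{e^{bx_l}}{\sum_je^{bx_j}} .
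\]
Then $0\le\Psi(x)-\max_lx_l\le(\log J)/b$. The third derivative of $s\mapsto\Psi(x+sh)$ is $b^2$ times the third central moment of $h$ under the weights $w(x+sh)$. By Jensen's inequality, $w_l(x+sh)\le w_l(x)\exp\big(bs(h_l-w(x)\cdot h)\big)$. Hence
\[
\Big|\frac{d^3}{ds^3}\Psi(x+sh)\Big|\le8b^2\sum_lw_l(x)\,|h_l|^3\,e^{bs(h_l-w(x)\cdot h)} .
\]
Fix $x$ and let $h$ be $X/K$ or $Z/K$. Each of $h_l$ and $h_l-w(x)\cdot h$ is either bounded by $2M/K$ or centered Gaussian with standard deviation at most $2M/K$. By the Cauchy--Schwarz inequality and $bM\le K$, the right side has expectation $O(b^2M^3/K^3)$, uniformly in $x$ and $s\in[0,1]$.

Now replace the $K$ summands of $\bar X$ by independent copies of $Z/K$, one at a time. In each Taylor expansion, the terms up to second order have equal expectations. Therefore
\[
\Big|\E\max_l\bar X_l-\frac{\E\max_lZ_l}{\sqrt K}\Big|
=O\Big(\frac{b^2M^3}{K^2}+\frac{\log J}b\Big)
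=O\Big(\Big(\frac{\log J}K\Big)^{2/3}\Big)=o(u_0).
\]

The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{vershynin} states that if two centered Gaussian vectors satisfy $\E(Z_l-Z_{l'})^2\le\E(Z'_l-Z'_{l'})^2$ for all $l,l'$, then $\E\max_l Z_l\le\E\max_l Z'_l$. We compare $Z$ with $J$ independent $N(0,\sigma^2)$ variables, whose expected maximum is $(\sigma+o(1))\sqrt{2\log J}$. This gives both claims in expectation.

Finally, changing one summand changes $\max_l\bar X_l$ by at most $2M/K$. By the Efron--Stein inequality, its variance is at most $2M^2/K=o(u_0^2)$. So the claims also hold in probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Among lineages $1,2,3$, the two mergers occur after independent exponential waiting times $T$ and $T'$, of rates $3$ and $1$. Independently of these times, the first merger involves lineage $3$ with probability $2/3$. In that case $|s_{31}-s_{32}|=e^{-\theta T}(1-e^{-\theta T'})$, and otherwise the difference is $0$. Thus
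\[
2V=\frac23\cdot\frac3{3+2\theta}\cdot\frac{2\theta^2}{(1+\theta)(1+2\theta)}\ \ge\ \frac{2\theta^2}{3(1+\theta)^3}.
\]
For the second claim, add lineages $5,\dots,N+2$, which does not affect the law of the first four. The variables $D_i=s_{i1}-s_{i2}$, $3\le i\le N+2$, are exchangeable. Hence
\[
0\le\E\Big(\sum_iD_i\Big)^2=2VN+N(N-1)\,\E[D_3D_4].
\]
Letting $N\to\infty$ gives $\E[D_3D_4]\ge0$.
\end{proof}

\end{document}
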